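# A Probabilistic Banach Fixed-Point Theorem for Every Attack Probability, with Hitting Time Transitions at 1/2, 1/3 and 1/4

Claude

*Autonomous unpublished manuscript*

**Abstract.** A probabilistic contraction-expansion mapping contracts by a factor $q<1$ with probability $p$ and may otherwise expand by a factor $Q$. Yekkehkhany, Feng, Ying and Lavaei proved that its iterates reach an $\epsilon$-neighborhood of the fixed point in $O(\ln(1/\epsilon))$ rounds if $pq^2+(1-p)Q^2<1$. The theory of iterated random functions relaxes this condition to $p\ln q+(1-p)\ln Q<0$, which is the limit of the plain iteration. We show that a safeguarded iteration needs no such condition. It converges almost surely, with a logarithmic hitting time, for every $p>0$ and every finite $Q$. We then study the best hitting time over all methods when the unattacked rounds evaluate one fixed contraction, as in value iteration. Let $H=1/(1-q)$ and fix $Q>1$. The worst-case slowdown caused by the attack is $\Theta(1)$ for $p>1/2$, $\Theta(\ln H)$ for $1/3<p\le1/2$, $e^{\Theta(H)}$ for $1/4<p\le1/3$, and $e^{\Theta(H\ln H)}$ for $p\le1/4$. In particular, a hitting time polynomial in $H$ can be guaranteed exactly when the attack probability is below $2/3$.

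***Keywords:*** hitting time, probabilistic Banach fixed-point theorem, adversarial value iteration, corrupted majority, query complexity

## 1 Introduction and Related Work

Many computations in control and learning solve an equation $f=\mathcal Tf$ by evaluating a contraction $\mathcal T$ repeatedly. If the evaluations are delegated to an untrusted machine, some answers may lead away from the solution. The *hitting time* is the number of evaluations after which the estimate is nevertheless accurate with a prescribed confidence.

Yekkehkhany, Feng, Ying and Lavaei [1] model this situation by a mapping that contracts by $q$ with probability $p$ and expands by at most $Q$ otherwise. Their probabilistic Banach fixed-point theorem [1, Theorem 1] gives a hitting time logarithmic in the precision and the confidence, provided that

$$pq^2+(1-p)Q^2<1. \tag{1}$$

This paper removes condition (1) and determines what removing it costs. Table 1 summarizes the results. Throughout, $H=1/(1-q)$, and $D$ bounds the initial error.

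**Table 1.** The optimal hitting time divided by $H\ln(D/\epsilon)$, for fixed $Q>1$ and large $H$.

| Probability of no attack | Slowdown | Upper bound | Lower bound |
|---|---|---|---|
| $1/2<p\le1$ | $\Theta(1)$ | Theorem 2(a), by standard backtracking | Theorem 3 |
| $1/3<p\le1/2$ | $\Theta(\ln H)$ | Theorem 2(b) | Theorem 3 |
| $1/4<p\le1/3$ | $e^{\Theta(H)}$ | Theorem 2(c) | Theorem 3 |
| $0<p\le1/4$ | $e^{\Theta(H\ln H)}$ | Theorem 1 | Theorem 3 |

### 1.1 Motivating Applications

The Bellman operator of a Markov decision process with discount factor $q$ is a $q$-contraction in the supremum norm. Its fixed point is the optimal value function, and $H$ is the effective horizon. For any fixed $p<1$ and $Q>1$, condition (1) fails once the horizon is long. For the attack simulated in [1], with $p=0.8$ and $Q=1.8$, it already fails at $q=0.67$. The upper bounds below apply to every discount factor, even when most rounds are attacked.

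### 1.2 Related Work

#### 1.2.1 Iterated Random Functions

Random Lipschitz maps are stable when they contract on logarithmic average [2, 3]; see [4] for iterated random operators in dynamic programming. In the present model this condition reads

$$p\ln q+(1-p)\ln Q<0. \tag{2}$$

It is weaker than (1), and no analysis of the plain iteration can improve it. Indeed, if (2) fails, a product of independent factors equal to $q$ or $Q$ does not tend to zero in probability. For $p=0.8$ and $Q=1.8$, condition (2) fails at $q=0.87$.

#### 1.2.2 Fixed-Point Computation with Errors

The closest algorithmic work is that of Stoyanov and Webster [5], who protect a fixed-point iteration against random hardware faults by rejecting large faulty steps. Our acceptance tests are of that kind. Diakonikolas [6] obtains high-probability guarantees for unbiased noise of bounded variance. Maity and Mitra [7] study Q-learning with a small fraction of corrupted rewards. Here the errors are adaptive, biased, and possibly in the majority.

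#### 1.2.3 Search with Unreliable Answers

We borrow backtracking from Feige, Raghavan, Peleg and Upfal [8]. Their lower bound for noisy parity is also the model for the logarithmic loss in Lemma 5(b). Search in graphs with mostly correct answers is treated in [9], and search in trees with persistent errors in [10]. Keeping a short list of candidates is a familiar response to a corrupted majority [11]. Our lower bounds use explicit forms of two known facts: trees embed isometrically in low-dimensional $\ell_\infty$ spaces [12], and they are nonexpansive retracts [13].

### 1.3 Contributions

Section 2 proves a probabilistic Banach fixed-point theorem with no condition linking $p$, $q$ and $Q$. It then gives faster methods for $p>1/3$ and $p>1/4$. Section 3 proves lower bounds against all methods, which establish the three transitions in Table 1, including the endpoints. The new results concern $p\le1/2$ and the unconditional theorem. The range $p>1/2$ is included to locate the first transition.

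## 2 The Hitting Time Analysis for Safeguarded Iterations

This section states the model, treats arbitrary contraction-expansion mappings, and then specializes to a fixed contraction.

### 2.1 The Contraction-Expansion Model

Let $(X,\|\cdot\|)$ be a Banach space with metric $d(f,g)=\|f-g\|$. Let $q\in(0,1)$, $Q\in[1,\infty)$ and $p\in(0,1]$. All strategies and random maps are assumed measurable.

In round $t=1,2,\dots$, a *method* chooses a query $x_t\in X$, using earlier answers and its own randomness. The round is then *clean* with probability $p$, independently of the past, and *attacked* otherwise. The method receives an answer $y_t$ without learning which case occurred, and reports an estimate $f_t$.

**Assumption 1.** There is a point $f^*\in X$ such that

$$d(y_t,f^*)\le\begin{cases}q\,d(x_t,f^*)&\text{in clean rounds},\\ Q\,d(x_t,f^*)&\text{in attacked rounds}.\end{cases}$$

Subject to this assumption, the answers may be chosen by an adversary who knows the entire past. The method knows $p,q,Q$, a starting point $f_0$, and a bound $D\ge d(f_0,f^*)$.

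**Definition 1** (following [1]). For $\epsilon>0$ and $a\in(0,1]$, the hitting time is

$$T(\epsilon,a)=\min\{T:\ \mathbb P\{d(f_t,f^*)<\epsilon\}\ge1-a\ \text{ for all }t\ge T\}.$$

The mapping in [1] is defined by an inequality between consecutive steps. The proofs of continuity and uniqueness there also apply the Lipschitz bound to arbitrary pairs of points. These two properties imply Assumption 1, whether or not (1) holds.

**Lemma 1.** *Let $(\overline{\mathcal T}_t,B_t)$ be i.i.d., where $B_t=q$ with probability $p$, $B_t=Q$ otherwise, and $\overline{\mathcal T}_t:X\to X$ is $B_t$-Lipschitz. Suppose that for every $f$, almost surely,*

$$d(\overline{\mathcal T}_2\overline{\mathcal T}_1f,\overline{\mathcal T}_1f)\le B_2\,d(\overline{\mathcal T}_1f,f).$$

*Then exactly one point $f^*$ satisfies $\overline{\mathcal T}_1f^*=f^*$ almost surely. Consequently, the answers $y_t=\overline{\mathcal T}_tx_t$ satisfy Assumption 1.*

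*Proof.* Call $(g,\rho)$ admissible if $d(\overline{\mathcal T}_2g,g)\le B_2\rho$ almost surely. By Fubini's theorem, for each $f$ the pair $(\overline{\mathcal T}_1f,d(\overline{\mathcal T}_1f,f))$ is almost surely admissible. In particular, an admissible pair $(g_0,\rho)$ exists.

Given an admissible pair $(g_k,q^k\rho)$, choose a realization with $B_1=q$ outside the relevant null sets, and put $g_{k+1}=\overline{\mathcal T}_1g_k$. Then $d(g_{k+1},g_k)\le q^{k+1}\rho$, and $(g_{k+1},q^{k+1}\rho)$ is admissible. Thus $g_k$ converges to some $f^*$, and almost surely

$$d(\overline{\mathcal T}_1f^*,f^*)\le(1+Q)\,d(f^*,g_k)+Qq^k\rho\longrightarrow0.$$

Two such points would be fixed by a common $q$-contraction, so they coincide. ∎

### 2.2 Convergence for Every Attack Probability

Put

$$e(x)=d(x,f^*),\qquad \Gamma=(1+Q)H,\qquad m=\lceil H\ln\Gamma\rceil,\qquad \ell=\lceil4/p\rceil.$$

Then $\Gamma\ge2H\ge2$ and $q^m\le1/\Gamma$. For $0<\epsilon\le D$, put $J=1+\lfloor\log_\Gamma(5D/\epsilon)\rfloor$.

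By the triangle inequality, an answer $y$ to a query $x$ satisfies

$$d(y,x)\le(1+Q)e(x)\ \text{ always},\qquad d(y,x)\ge(1-q)e(x)\ \text{ in clean rounds}. \tag{3}$$

So one clean round exposes an inaccurate point, while no attack can discredit a sufficiently accurate one. We use this to turn occasional progress into lasting progress.

**Definition 2.** A $(c,\alpha)$*-refiner* is a procedure that takes a pair $(x,r)$, uses at most $c$ rounds, and returns a point $y$. Whenever $e(x)\le r$, it must achieve $e(y)\le r/\Gamma^2$ with conditional probability at least $\alpha$ given the past.

Given a refiner, the *safeguarded iteration* keeps a stack $u_0,\dots,u_k$, which initially holds only $u_0=f_0$. The estimate $f_t$ is the top of the stack after round $t$. With $r_k=D\Gamma^{-k}$, the iteration repeats the following cycle.

1. Query the top entry $u_k$ for $\ell$ rounds. If $k\ge1$ and some answer is farther than $(1-q)r_k$ from $u_k$, remove $u_k$ and end the cycle.
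2. Otherwise, run the refiner on $(u_k,r_k)$. Add its output $y$ to the stack if $d(y,u_k)\le2r_k$.

**Lemma 2.** *Under Assumption 1, the safeguarded iteration with a $(c,\alpha)$-refiner converges to $f^*$ almost surely. For $0<\epsilon\le D$, with probability at least $1-a$, the inequality $e(f_t)<\epsilon$ holds simultaneously for all*

$$t\ge(c+\ell)\left\lceil\frac8\alpha\Big(J+\ln\frac1a\Big)\right\rceil. \tag{4}$$

*Proof.* Call $u_k$ *sound* if $e(u_k)\le r_k$, and *permanent* if $e(u_k)\le r_k/\Gamma$. The entry $u_0$ is sound. By (3), a permanent entry is never removed, and an unsound top entry is removed unless all $\ell$ test rounds are attacked.

A *success* is a call of the refiner from a sound $u_k$ that returns $y$ with $e(y)\le r_k/\Gamma^2$. Such a $y$ is added to the stack and is permanent. After $J$ successes, some permanent entry therefore has an index $E\ge J$. From then on,

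$$e(f_t)\le r_E+\sum_{k\ge E}2r_k\le5r_J<\epsilon.$$

Consider the first $n$ cycles. Removals cannot outnumber additions, so at least $n/2$ of these cycles call the refiner. In each cycle, all test rounds are attacked with conditional probability $(1-p)^\ell\le e^{-4}$. The probability that this happens in at least $n/4$ cycles is at most $2^ne^{-n}\le e^{-0.3n}$. Outside that event, the number $U$ of calls from sound entries is at least $n/4$.

Let $S$ be the number of successes. Since $1-\alpha(1-e^{-1})\le e^{-\alpha/2}$, conditioning cycle by cycle gives $\mathbb E\,e^{\alpha U/2-S}\le1$. By Markov's inequality,

$$\mathbb P\{S<J\}\le e^{-0.3n}+e^{J-1-\alpha n/8}\le e^{J-\alpha n/8}.$$

Each cycle takes at most $c+\ell$ rounds, which proves (4). The iteration does not depend on $\epsilon$ or $a$, so almost sure convergence follows. ∎

**Theorem 1 (Unconditional Probabilistic Banach Fixed-Point Theorem).** *Let $p\in(0,1]$, $q\in(0,1)$ and $Q\in[1,\infty)$ be arbitrary. Under Assumption 1, and in particular for the mappings of Lemma 1, there is a safeguarded iteration that converges to $f^*$ almost surely. For all $0<\epsilon\le D$ and $a\in(0,1]$, it satisfies*

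$$T(\epsilon,a)\le(2m+\ell)\left\lceil8p^{-2m}\Big(1+\log_\Gamma\frac{5D}\epsilon+\ln\frac1a\Big)\right\rceil.$$

*Proof.* Starting at $x$, run the plain iteration for $2m$ rounds, using each answer as the next query. With probability $p^{2m}$ all these rounds are clean, and the error shrinks by a factor $q^{2m}\le\Gamma^{-2}$. This is a $(2m,p^{2m})$-refiner, and Lemma 2 applies. ∎

Theorem 1 retains the logarithmic dependence on $1/\epsilon$ and $1/a$ obtained in [1]. Its constant is $e^{O(H\ln H)}$ for fixed $p$ and $Q$. This is wasteful where the plain iteration converges quickly, but Theorem 3 shows that it is unavoidable for $p\le1/4$ and fixed $Q>1$.

**Remark 1.** If no bound $D$ is known, query $f_0$ for $\lceil p^{-1}\ln(1/a)\rceil$ rounds, and take $D$ to be $H$ times the largest observed step. By (3), this bound is valid with probability at least $1-a$ and never exceeds $\Gamma e(f_0)$.

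**Remark 2.** Finiteness of $Q$ is necessary when $p\le1/2$. With unrestricted attacks, the answers for the constant maps $+1$ and $-1$ on $\mathbb R$ can both be made independent fair signs.

### 2.3 Improved Bounds for a Fixed Contraction

In value iteration, every clean round evaluates the same operator.

**Assumption 2.** There is a $q$-contraction $\mathcal T:X\to X$ with fixed point $f^*$ such that $y_t=\mathcal Tx_t$ in every clean round.

The residual $R(x)=d(\mathcal Tx,x)$ is $2$-Lipschitz and satisfies $e(x)/H\le R(x)\le2e(x)$.

Suppose that at each point $u$ we can obtain a set $A(u)$ of at most two points that contains $\mathcal Tu$. Following every candidate could double the number of trajectories at each step. The following *pair iteration* avoids this growth.

Given a point $x$ and $h>0$, let $S_0=\{x\}$. At step $j$, form for each $u\in S_j$ the set

$$C(u)=\{y\in A(u):\ d(y,u)\le q^jh\}.$$

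If some $C(u)$ has two elements, let $S_{j+1}$ be one such set. Otherwise, let $S_{j+1}=\bigcup_{u\in S_j}C(u)$.

**Lemma 3.** *Suppose that every set $A(u)$ has at most two elements. Then $|S_j|\le2$, and all points of $S_j$ lie within $h\sum_{i<j}q^i$ of $x$. If in addition $R(x)\le h$ and $\mathcal Tu\in A(u)$ at every visited point, then $S_j$ contains a point of residual at most $q^jh$.*

*Proof.* The first two claims follow from the construction. We prove the last by induction.

Suppose that $S_{j+1}=C(u)$ for a set $C(u)$ with two elements. Then $C(u)=A(u)$, so $\mathcal Tu\in C(u)$, which forces $R(u)\le q^jh$. In the other case, take $u\in S_j$ with $R(u)\le q^jh$, so that $\mathcal Tu\in C(u)$. In both cases $\mathcal Tu\in S_{j+1}$, and $R(\mathcal Tu)\le qR(u)\le q^{j+1}h$. ∎

**Theorem 2.** *Under Assumptions 1 and 2, there are $(c,\alpha)$-refiners with the following parameters. The corresponding safeguarded iterations converge almost surely, and $T(\epsilon,a)$ is at most the right-hand side of (4).*

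*(a) If $p>1/2$, then $\alpha=1/2$ and $c=\lceil8m/(2p-1)+8/(2p-1)^2\rceil$.*

*(b) If $p>1/3$, then $\alpha=1/4$ and $c=6m\left\lceil\frac{\ln(12m)}{2(p-1/3)^2}\right\rceil$.*

*(c) If $p>1/4$, then $c$ and $1/\alpha$ are at most $e^{CH}$, where $C$ depends only on $p$ and $Q$.*

*Proof.* Let the input $(x,r)$ satisfy $e(x)\le r$. The bounds on the number of rounds will hold for every input.

**(a)** This is the backtracking walk of [8]. Keep a separate stack with $v_0=x$, and query its top entry $v_j$. Add the answer if it lies within $2rq^j$ of $v_j$. Otherwise remove $v_j$, unless $j=0$. Return the top entry after $c$ rounds.

Call $v_j$ good if $R(v_j)\le2rq^j$, and bad otherwise. The entry $v_0$ is good. A clean round adds a good entry or removes a bad one. Hence the number of good entries above $v_0$, minus the number of bad ones, rises by one in a clean round. It falls by at most one in an attacked round.

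By Hoeffding's inequality, this difference ends at $4m$ or more with probability at least $1-e^{-1}$. In that case some $v_i$ with $i\ge4m$ is good. The output then has error at most $2rHq^i+\sum_{j\ge i}2rq^j\le4rH\Gamma^{-4}\le r\Gamma^{-2}$.

**Polls.** For the remaining parts, let $k=2$ in (b) and $k=3$ in (c). A *poll* of $u$ queries $u$ for $s$ rounds. It returns the set $F(u)$ of answers that occur more than $s/(k+1)$ times, so $|F(u)|\le k$. The poll is *correct* if $\mathcal Tu\in F(u)$. Suppose that a procedure makes at most $P$ polls, with

$$s=\left\lceil\frac{\ln(2P)}{2(p-1/(k+1))^2}\right\rceil. \tag{5}$$

By Hoeffding's inequality and a union bound, all polls are correct with probability at least $1/2$. We argue on this event. Outside it a final list may be empty, in which case the procedure returns $x$.

**(b)** Run the pair iteration from $x$ for $3m$ steps, with $h=2r$ and $A=F$. Return a uniformly random element of $S_{3m}$. This takes at most $P=6m$ polls. By Lemma 3, one of the at most two final points has error at most $2rHq^{3m}\le r\Gamma^{-2}$.

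**(c)** We describe a search that either finds a point $u$ with $e(u)\le r/2$, or produces a list of $e^{O(H)}$ points, one of which has error at most $r\Gamma^{-2}$. Put $h=r/(10H)$ and $n_0=\lceil80H\rceil$.

*First phase.* Consider the Halpern iteration [14]

$$x_0=x,\qquad x_n=\beta_nx+(1-\beta_n)\mathcal Tx_{n-1},\qquad\beta_n=\frac2{n+2}.$$

We recall its residual estimate, following Sabach and Shtern [15]. All points $x_n$ and $\mathcal Tx_n$ lie within $r$ of $f^*$. Moreover,

$$x_{n+1}-x_n=(\beta_n-\beta_{n+1})(\mathcal Tx_n-x)+(1-\beta_n)(\mathcal Tx_n-\mathcal Tx_{n-1}),$$

where the last term is absent for $n=0$. By induction,

$$d(x_{n+1},x_n)\le\frac{4r}{n+2}\Big(\frac1{n+3}+\frac n{n+1}\Big)\le\frac{4r}{n+2}.$$

Hence $R(x_n)\le d(x_{n+1},x_n)+2r\beta_{n+1}\le8r/(n+2)$.

Run this iteration for $n_0$ steps, branching over all elements of each poll. The result is a list of at most $3^{n_0}$ points, one of which has residual at most $h$.

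*Second phase.* If a poll in this phase finds all of $F(u)$ within $5h$ of $u$, stop the search and report $u$. In that case $e(u)\le5hH=r/2$. Otherwise, the set

$$A(u)=\{y\in F(u):\ d(y,u)\le5h\}$$

has at most two elements, and it contains $\mathcal Tu$ whenever $R(u)\le5h$.

Divide the indices $0,\dots,2m-1$ into consecutive groups, closing a group as soon as its sum of $q^j$ reaches $1$. Each group has sum at most $2$. Since $\sum_jq^j\le H$, there are at most $H+1$ groups. For each group $\{j,\dots,j'-1\}$ in turn, run a separate pair iteration from every point of the current list, with parameter $q^jh$, for $j'-j$ steps. Replace the list by the union of the outputs.

Suppose that one starting point has residual at most $q^jh$. Every point visited from it lies within distance $2h$ of it, and so has residual at most $5h$. Lemma 3 therefore applies to this run and gives a point of residual at most $q^{j'}h$.

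Each group at most doubles the list. The final list thus has at most $M=3^{n_0}2^{H+1}$ points, and one of them has error at most $Hq^{2m}h\le r\Gamma^{-2}$.

*The refiner.* Whenever a search reports a point $u$, start a new search from $(u,r/2)$. After $\lceil2\log_2\Gamma\rceil$ such halvings, return the last reported point. If a search produces a list before then, return a uniformly random element of that list.

This uses at most $P=\lceil2\log_2\Gamma\rceil(n_0+2m)M$ polls and succeeds with probability at least $1/(2M)$. Together with (5), this proves (c). ∎

Part (b) shows that an adversary who controls, for example, $60\%$ of the rounds slows the computation only by a factor logarithmic in the horizon.

## 3 The Hitting Time Analysis for Arbitrary Methods

We now show that no method improves on the orders obtained above. We construct many contractions with distinct fixed points that together take at most three or four values at each point. The adversary hides the true value among the others. Apart from the model parameters, notation in this section is independent of Section 2.

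### 3.1 Contractions with Few Values

Let $H\ge64$, and let $L\ge1$ be an integer with $8^{L-1}\le\sqrt H$. Put

$$n=\lfloor H/16\rfloor,\qquad N=nL,\qquad\delta=2\cdot8^{-L},\qquad\rho_i=8^{-i}\quad(0\le i<L).$$

Note that $\rho_i\ge8/H$. An index $j=in+k+1$ with $0\le k<n$ is said to belong to *stage* $i$.

A *node* is a string $v\in\{\pm1\}^{j-1}$ with $1\le j\le N$. Its *true symbol* for $z\in\{\pm1\}^N$ is

$$\kappa(v,z)=\begin{cases}z_j&\text{if $v$ is a prefix of $z$},\\0&\text{if $v$ and $z$ first differ in the stage of $j$},\\ \star&\text{if they first differ in an earlier stage}.\end{cases}$$

The symbol $\star$ does not occur when $L=1$.

**Lemma 4.** *On $(\mathbb R^{N+1},\|\cdot\|_\infty)$ there are $q$-contractions $G_z$, for $z\in\{\pm1\}^N$, whose fixed points $\hat z$ have norm $1$ and mutual distances at least $2\delta$. Moreover, each $x$ determines a node $v(x)$ and points $Y_\kappa(x)$, for $\kappa\in\{-1,1,0,\star\}$, such that for all $z$ and $\kappa$,*

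$$G_z(x)=Y_{\kappa(v(x),z)}(x),\qquad\|Y_\kappa(x)-\hat z\|_\infty\le\|x-\hat z\|_\infty+1/H. \tag{6}$$

*Proof.* **The tree.** For $j=in+k+1$, put $h_j=\rho_i/H$ and $b_j=1-\rho_i/2+2kh_j$. Then

$$1-\frac{\rho_i}2\le b_j\le1-\frac{3\rho_i}8,\qquad b_j-h_j\ge1-\rho_i,\qquad b_{j'}+h_{j'}\le b_j-h_j\quad(j'<j). \tag{7}$$

For $\sigma\in\{\pm1\}^N$ and $s\in[0,1]$, define

$$[\sigma,s]=\big(s,\ \sigma_1(s-b_1)_+,\ \dots,\ \sigma_N(s-b_N)_+\big).$$

These points form a tree $\Lambda$ that branches at the depths $b_j$. The *ray* of $\sigma$ is $\{[\sigma,s]:0\le s\le1\}$. If $\sigma$ and $\sigma'$ first differ at $j$ and $s,s'>b_j$, then the distance from $[\sigma,s]$ to $[\sigma',s']$ is $s+s'-2b_j$. In all other cases it is $|s-s'|$. So the norm distance on $\Lambda$ equals the path distance. The leaves $\hat z=[z,1]$ have norm $1$ and mutual distances at least $2(1-b_N)\ge3\delta$.

For $x=(x_0,\dots,x_N)$, let $\Pi(x)=[\sigma,s]$, where $\sigma_j=\operatorname{sgn}x_j$, with $\operatorname{sgn}0=1$, and

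$$s=\min\{1,\ |x_0|,\ |x_1|+b_1,\ \dots,\ |x_N|+b_N\}.$$

The map $\Pi$ fixes every point of $\Lambda$. It is also nonexpansive. Indeed, $s$ is $1$-Lipschitz in $x$, and in the first case of the distance formula,

$$s+s'-2b_j\le|x_j|+|x'_j|=|x_j-x'_j|.$$

It therefore suffices to define $G_z$, $v$ and $Y_\kappa$ on $\Lambda$ and then compose them with $\Pi$.

**The maps.** Let $\chi_i(s)$ equal $1$ for $s\le1-\rho_i/4$, equal $0$ for $s\ge1-\rho_i/8$, and be affine in between. Put

$$\varphi(s)=s+\frac{1-s}H,\qquad\psi_i(s)=qs+\frac{1-\rho_i}H\chi_i(s).$$

The function $\varphi$ has slope $q$. The slopes of $\psi_i$ lie in $[q-8/(H\rho_i),\,q]\subseteq[-q,q]$. Also, $qs\le\psi_i(s)\le s$ for $s\ge1-\rho_i$.

On the ray of $z$, define $G_z[z,s]=[z,\varphi(s)]$. Any other point $[\sigma,s]$ leaves this ray at some depth $b_j<s$, with $j$ in some stage $i$. For such a point define

$$\bar s=\max\{2b_j-\varphi(s),\ \psi_i(s)\},\qquad G_z[\sigma,s]=\begin{cases}[\sigma,\bar s]&\text{if }\bar s\ge b_j,\\ [z,2b_j-\bar s]&\text{if }\bar s<b_j.\end{cases} \tag{8}$$

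Since $qs\le\bar s\le s$, this moves the point toward $\hat z$ by the distance $s-\bar s\le1/H$. Points on the ray of $z$ also move by at most $1/H$, and $\hat z$ is fixed.

The two definitions agree at $s=b_j$, because $\rho_i\ge2(1-b_j)$ gives

$$\psi_i(b_j)=b_j-\frac{\rho_i-(1-b_j)}H\le b_j-\frac{1-b_j}H=2b_j-\varphi(b_j).$$

Both $\varphi$ and $\bar s$ are $q$-Lipschitz in $s$, so $G_z$ is $q$-Lipschitz along every ray. A path in $\Lambda$ consists of at most two pieces of rays. Hence $G_z$ is a $q$-contraction.

**The values.** For $j$ in stage $i$, we claim that

$$s\le b_j-h_j\ \Rightarrow\ \varphi(s)\le b_j,\qquad\quad s\ge b_j+h_j\ \Rightarrow\ \psi_i(s)\ge b_j. \tag{9}$$

The first implication follows from the monotonicity of $\varphi$ and $1-b_j+h_j\le\rho_i$. For the second, if $s\le1-\rho_i/4$, then $\psi_i(s)\ge s-h_j\ge b_j$. Otherwise $\psi_i(s)\ge s-1/H\ge1-3\rho_i/8\ge b_j$.

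Given $u=[\sigma,s]$, let $j$ be the largest index with $b_j-h_j\le s$, or $j=1$ if there is none. Let $i$ be its stage, and put $v(u)=(\sigma_1,\dots,\sigma_{j-1})$. By (7), this string is determined by $u$.

Suppose that $v(u)$ is a prefix of $z$. If $j=N$, then $u$ and $z_j$ determine $z$. If $j<N$, then $s\le\varphi(s)\le b_{j+1}$ by (9). Both $u$ and $G_z(u)$ then have depth at most $b_{j+1}$, and the definition of $G_z(u)$ uses only $z_1,\dots,z_j$. In either case, $G_z(u)$ is determined by $u$ and $z_j$.

Suppose instead that $v(u)$ and $z$ first differ at an index $j'<j$ in stage $i'$. By (7), (8) and (9), $G_z(u)=[\sigma,\psi_{i'}(s)]$. For $i'=i$ this is a single point, independent of $z$. For $i'<i$ we have $s\ge1-\rho_i\ge1-\rho_{i'}/8$, so the point is $[\sigma,qs]$.

Thus $G_z(u)$ depends on $z$ only through $\kappa(v(u),z)$. This defines $Y_\kappa(u)$ for every symbol that is true for some $z$. For the other symbols, put $Y_\kappa(u)=u$. All these points lie within $1/H$ of $u$, which gives the inequality in (6). ∎

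### 3.2 A Guessing Game

Let $z$ be uniform on $\{\pm1\}^N$. A player adaptively names at most $\tau$ nodes and receives a symbol for each. The player then lists at most $\tau$ strings, and wins if $z$ is among them. A *$p$-responder* draws each symbol from a law that gives mass at least $p$ to the true symbol. This law may depend on $z$ and on the history of the game.

**Lemma 5.** *For all sufficiently large $N$, in each of the following cases there is a $p$-responder against which every player wins with probability at most $1/8$.*

*(a) $p\le1$, $L=1$ and $\tau=\lfloor N/2\rfloor$.*

*(b) $p\le1/2$, $L=1$ and $\tau=\lfloor\frac1{12}N\log_4N\rfloor$.*

*(c) $p\le1/3$, $L=1$ and $\tau=2^{N-3}$.*

*(d) $p\le1/4$, any $L$ as in Section 3.1, and $\tau=2^{N-3}$.*

*Proof.* By averaging, it suffices to consider deterministic players.

In (a), answer truthfully. There are at most $3^\tau$ transcripts, so the winning probability is at most $\tau3^\tau2^{-N}$, which tends to zero. In (c) and (d), answer uniformly among the three or four possible symbols. The transcript is then independent of $z$, and the winning probability is at most $\tau2^{-N}=1/8$.

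For (b), put $\eta=N^{-2/3}$. We first define a source of symbols with a hidden fair sign $Z$. Let $w_\beta(\omega)$ be the posterior probability of $Z=\beta$ after the source has emitted the sequence $\omega$. Put $\eta_\beta=\min\{1/4,\ \eta/w_\beta(\omega)\}$. Given $\omega$ and $Z=\beta$, the next symbol is

$$\beta,\quad-\beta,\quad0\qquad\text{with probabilities}\qquad\tfrac12,\quad\eta_\beta,\quad\tfrac12-\eta_\beta. \tag{10}$$

This defines the source by recursion on the length of $\omega$. All three probabilities are at least $\eta_\beta$. By Bayes' rule, the next posterior of $\beta$ is at least $w_\beta\eta_\beta=\min\{w_\beta/4,\eta\}$. Consequently,

$$w_\beta(\omega)\ge\eta\,4^{-|\omega|}\qquad(\beta=\pm1). \tag{11}$$

Let $\mu_\omega$ be the law of the next symbol given $\omega$ alone. Then $\mu_\omega(0)=1/2-\xi$, where $\xi=\sum_\beta w_\beta\eta_\beta\le\min\{1/4,2\eta\}$. Let $\mu'_\omega$ give mass $1/2$ to $0$ and divide the rest between $\pm1$ in the same ratio as $\mu_\omega$. Their relative entropy satisfies

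$$\mathrm{KL}(\mu'_\omega\,\|\,\mu_\omega)=-\tfrac12\ln(1-4\xi^2)\le16\eta^2.$$

Let $\omega_v$ be the sequence of symbols given so far at the node $v$. If $v=z_{<j}$, the responder uses (10) with $\omega=\omega_v$ and $\beta=z_j$. If $v$ is not a prefix of $z$, it uses $\mu'_{\omega_v}$. In both cases the true symbol has probability $1/2$.

Compare this with a reference game in which $\mu$ replaces $\mu'$. By the chain rule and Pinsker's inequality, the two joint laws of $z$ and the transcript differ by at most $\eta\sqrt{8\tau}$ in total variation.

Write $P(\omega)$ for the probability that the source begins with $\omega$. In the reference game, the joint probability of $z$ and a transcript consistent with the player is

$$2^{-N}\prod_vP(\omega_v)\prod_{j=1}^N\frac{P(\omega_{z_{<j}}\mid Z=z_j)}{P(\omega_{z_{<j}})}=\prod_vP(\omega_v)\prod_{j=1}^Nw_{z_j}(\omega_{z_{<j}}).$$

The last product sums to $1$ over $z$, so it is the posterior probability of $z$.

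For every $z$, at least $N/2$ of the nodes $z_{<j}$ were named at most $2\tau/N\le\frac16\log_4N$ times. By (11), each of them contributes a factor of at most $1-N^{-5/6}$. Every string therefore has posterior probability at most $\exp(-N^{1/6}/2)$. In the actual game, the winning probability is at most

$$\tau\exp(-N^{1/6}/2)+N^{-2/3}\sqrt{8\tau},$$

which tends to zero. ∎

### 3.3 The Optimal Hitting Time

**Definition 3.** For given $p,q,Q$ and $D$, the optimal hitting time is

$$T^*(\epsilon,a)=\sup_X\ \inf_{\text{method}}\ \sup_{\mathcal T,\ \text{adversary}}T(\epsilon,a).$$

Here $X$ ranges over Banach spaces and $f_0=0$. The last supremum is over instances that satisfy Assumptions 1 and 2 with $\|f^*\|\le D$.

**Theorem 3.** *Fix $p\in(0,1]$, $Q>1$ and $a\in(0,1/2]$. For all sufficiently large $H$ and all $0<\epsilon\le D/H$,*

$$\frac{T^*(\epsilon,a)}{H\ln(D/\epsilon)}=\begin{cases}\Theta(1)&\text{if }1/2<p\le1,\\ \Theta(\ln H)&\text{if }1/3<p\le1/2,\\ e^{\Theta(H)}&\text{if }1/4<p\le1/3,\\ e^{\Theta(H\ln H)}&\text{if }0<p\le1/4.\end{cases}$$

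*The constants and the threshold on $H$ depend only on $p$, $Q$ and $a$. The lower bounds hold in an $\ell_\infty$ space of dimension $O(H\ln(D/\epsilon))$.*

*Proof.* **Upper bounds.** In (4), we have $m=O(H\ln H)$ and $J+\ln(1/a)=O(\ln(D/\epsilon)/\ln H)$. The ratio in the theorem is therefore $O((c+\ell)/(\alpha m))$. The refiners of Theorems 2 and 1 give the four upper bounds.

**The hard contraction.** Take $L=1$ if $p>1/4$, and $L=\lceil\frac12\log_8H\rceil$ otherwise. Take $\tau$ and the responder from the last case of Lemma 5 that applies to $p$. Put

$$K=\left\lfloor\frac{\log_8(D/\epsilon)}L\right\rfloor\ge1,\qquad\lambda_k=D(\delta/2)^{k-1}\quad(1\le k\le K).$$

We will prove that

$$T^*(\epsilon,a)\ge\tau K/2. \tag{12}$$

Let $X=(\mathbb R^{N+1})^K$ with the norm $\|x\|=\max_k\lambda_k\|x^k\|_\infty$. This space is isometric to an $\ell_\infty$ space of the stated dimension. For strings $z^1,\dots,z^K\in\{\pm1\}^N$, define $g_1=1$ and

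$$g_k(x)=\min_{l<k}\Big(1-\frac{\|x^l-\hat z^l\|_\infty}\delta\Big)_+\quad(k\ge2),\qquad(\mathcal Tx)^k=\operatorname{clip}_{g_k(x)}G_{z^k}(x^k).$$

Here $\operatorname{clip}_g$ truncates each coordinate to $[-g,g]$. We have

$$\|\operatorname{clip}_gy-\operatorname{clip}_{g'}y'\|_\infty\le\max\{\|y-y'\|_\infty,|g-g'|\},\qquad\lambda_k|g_k(x)-g_k(x')|\le\tfrac12\|x-x'\|. \tag{13}$$

The second inequality holds because $\lambda_k/\delta\le\lambda_l/2$ for $l<k$. Since $q\ge1/2$, the map $\mathcal T$ is a $q$-contraction. Its fixed point is $f^*=(\hat z^1,\dots,\hat z^K)$, which has norm $D$.

**The adversary.** Say that $x$ *solves* block $k$ if $\|x^k-\hat z^k\|_\infty<\delta$. The *active* block of $x$ is its first unsolved block. If there is none, the answer is $\mathcal Tx$.

Each block has its own copy of the responder. If block $k$ is active, present the node $v(x^k)$ to responder $k$ and obtain a symbol $\kappa$. The answer is $\mathcal Tx$ with block $k$ replaced by $\operatorname{clip}_{g_k(x)}Y_\kappa(x^k)$.

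This rule can be realized in the model. The responder's law is a mixture of the true symbol, with weight $p$, and some other law, with weight $1-p$. Use the first component in clean rounds and the second in attacked rounds. By (6), clean answers equal $\mathcal Tx$.

In the active block, $\|x^k-\hat z^k\|_\infty\ge\delta$. Hence (6) and (13) show that every answer $y$ satisfies

$$\|y-f^*\|\le\Big(1+\frac1{H\delta}\Big)\|x-f^*\|\le\Big(1+\frac4{\sqrt H}\Big)\|x-f^*\|.$$

For large $H$ this factor is at most $Q$, so Assumptions 1 and 2 hold.

When block $k$ is active, all later blocks of the answer vanish. The answer is therefore determined by $x$, the strings $z^1,\dots,z^{k-1}$, and the symbol $\kappa$.

**The time spent on each block.** Choose $z^1,\dots,z^K$ independently and uniformly, and fix any method. Let $t=\lceil\tau K/2\rceil-1$, and regard $f_t$ as a final query in round $t+1$. Put $t_0=1$. Let $t_k$ be the first round whose query solves blocks $1,\dots,k$, or $\infty$ if there is none. We claim that

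$$\mathbb P\{t_k<\infty,\ t_k-t_{k-1}<\tau\}\le1/8. \tag{14}$$

To see this, we build a player for the game with hidden string $z^k$. The player samples $z^1,\dots,z^{k-1}$ and simulates the method and the first $k-1$ responders. Whenever a query solves the first $k-1$ blocks, the player treats block $k$ as active and obtains its symbol from the game. No node of the game is named before round $t_{k-1}$.

The player stops after round $t_{k-1}+\tau-1$, or at the end of the run if that comes first. It lists every string whose leaf is at distance less than $\delta$ from block $k$ of a query made from round $t_{k-1}$ on. Each query contributes at most one string, since the leaves are at least $2\delta$ apart. So the player names at most $\tau$ nodes and lists at most $\tau$ strings.

With the same random choices, the simulation agrees with the actual run up to and including the query of round $t_k$. The player therefore wins on the event in (14), and Lemma 5 proves the claim.

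By the choice of $K$, we have $\epsilon\le\lambda_K\delta$. If $\|f_t-f^*\|<\epsilon$, then $f_t$ solves all blocks, and

$$\sum_{k=1}^K(t_k-t_{k-1})\le t<\tau K/2.$$

More than $K/2$ of the events in (14) then occur. By Markov's inequality, this has probability at most $1/4$. Hence some choice of $z^1,\dots,z^K$ gives $\mathbb P\{\|f_t-f^*\|<\epsilon\}\le1/4<1-a$. For that instance $T(\epsilon,a)\ge t+1$, which proves (12).

Finally, $K\ge\log_8(D/\epsilon)/(2L)$, so the ratio in the theorem is $\Omega(\tau/(HL))$. Since $N=L\lfloor H/16\rfloor$, the four values of $\tau$ in Lemma 5 give the four lower bounds. ∎

**Remark 3.** The lower bounds need very little expansion. The proof uses only $Q\ge1+4/H$ when $L=1$, and $Q\ge1+4/\sqrt H$ in the remaining case.

## 4 Conclusion and Future Work

With a safeguard, the probabilistic Banach fixed-point theorem holds for every $p>0$ and every finite $Q$, with a hitting time logarithmic in the precision and the confidence. For a fixed contraction, the optimal dependence on the horizon changes at $p=1/2$, $1/3$ and $1/4$. It is polynomial exactly when $p>1/3$.

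The upper bounds apply to all Bellman operators. The lower bounds use general contractions in the supremum norm, and we do not know whether they persist for Bellman operators or in Hilbert spaces. In the two exponential regimes, the exponents are determined only up to constant factors. Finally, the polls in Theorem 2 rely on clean evaluations being exactly reproducible, so it would be useful to extend them to the additive noise considered in [1].

## References

[1] A. Yekkehkhany, H. Feng, D. Ying and J. Lavaei. A hitting time analysis for stochastic time-varying functions with applications to adversarial attacks on computation of Markov decision processes. *IEEE Trans. Automat. Control* 69:3615–3630, 2024. arXiv:2302.11190.

[2] J. H. Elton. A multiplicative ergodic theorem for Lipschitz maps. *Stochastic Process. Appl.* 34, 1990.

[3] P. Diaconis and D. Freedman. Iterated random functions. *SIAM Review* 41, 1999.

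[4] A. Gupta, R. Jain and P. Glynn. Probabilistic contraction analysis of iterated random operators. arXiv:1804.01195.

[5] M. Stoyanov and C. Webster. Numerical analysis of fixed point algorithms in the presence of hardware faults. *SIAM J. Sci. Comput.* 37, 2015.

[6] J. Diakonikolas. Solving stochastic fixed-point equations with high probability. arXiv:2607.09097.

[7] S. Maity and A. Mitra. Robust Q-learning under corrupted rewards. arXiv:2409.03237.

[8] U. Feige, P. Raghavan, D. Peleg and E. Upfal. Computing with noisy information. *SIAM J. Comput.* 23, 1994.

[9] E. Emamjomeh-Zadeh, D. Kempe and V. Singhal. Deterministic and probabilistic binary search in graphs. arXiv:1503.00805.

[10] L. Boczkowski, U. Feige, A. Korman and Y. Rodeh. Searching trees with permanently noisy advice: walking and query algorithms. arXiv:1611.01403.

[11] M. Charikar, J. Steinhardt and G. Valiant. Learning from untrusted data. *Proc. STOC*, 2017.

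[12] N. Linial, E. London and Y. Rabinovich. The geometry of graphs and some of its algorithmic applications. *Combinatorica* 15, 1995.

[13] W. A. Kirk. Hyperconvexity of ℝ-trees. *Fund. Math.* 156, 1998.

[14] B. Halpern. Fixed points of nonexpanding maps. *Bull. Amer. Math. Soc.* 73, 1967.

[15] S. Sabach and S. Shtern. A first order method for solving convex bilevel optimization problems. *SIAM J. Optim.* 27, 2017.
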